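# Conflict Avoidance at Every Step: Many Tasks for the Sample Cost of One via an Optimal Reusable Holdout

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods for multi-task learning are designed so that every update improves every task. With stochastic gradients, existing guarantees of this kind require new data from all $K$ tasks at every iteration. This costs at least $K\epsilon^{-4}$ samples to reach an $\epsilon$-Pareto stationary point. We show that data reuse turns this product into a sum.

Our algorithm, MonGrad, decreases all $K$ population losses at every iteration with high probability, and uses $\widetilde{\mathcal O}(\epsilon^{-4}+K\epsilon^{-2})$ samples in total, in any dimension. A variant follows the exact conflict-avoidant direction to any fixed relative error at the same cost. For nonsmooth Lipschitz losses the bound is $\widetilde{\mathcal O}(\delta^{-1}\epsilon^{-3}+K\epsilon^{-2})$, where $\delta$ is the Goldstein radius. In both bounds the first term is the single-task rate, and we prove that the second is necessary. We also prove that any method that evaluates each sample a bounded number of times must pay the product.

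The main tool is a holdout that corrects its own overfitting by reweighting. It answers $k$ adaptive statistical queries to accuracy $\alpha$ from $\widetilde{\mathcal O}(\alpha^{-2}+\sqrt k/\alpha)$ samples. This improves on $\widetilde{\mathcal O}(\sqrt k/\alpha^2)$ and matches the known lower bound up to logarithmic factors.

## 1 Introduction

Multi-task learning (MTL) trains one model for many tasks, each of which often has its own data. We study the stochastic multi-objective optimization (MOO) problem

$$\min_{\theta\in\mathbb R^m}\big(L_1(\theta),\dots,L_K(\theta)\big),\qquad L_i(\theta)=\mathbb E_{\xi\sim P_i}[L_i(\theta;\xi)].\tag{1}$$

One sample is one draw from one distribution $P_i$. The sample complexity is the total number of draws over all tasks.

Pareto stationarity alone is a weak target, since running SGD on one task and ignoring the rest achieves it. The purpose of MGDA (Désidéri, 2012) and its successors is to avoid conflict along the way: each update should be a descent direction for all tasks.

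Noise makes this expensive. Xiao, Ban and Ji (2023) proposed SDMGrad, whose expected update is close to the conflict-avoidant (CA) direction, and a variant that samples objectives when $K$ is large. Their bounds, and those of Fernando et al. (2023), Chen et al. (2023) and Zhang et al. (2025), charge each task at least the full cost of single-task training. So does the sharper analysis of mini-batch MGDA by Chen (2026). This paper asks whether that charge is needed.

| Algorithm | Smooth objectives needed | Guarantee at each iteration | Total samples |
|---|---|---|---|
| SDMGrad, one inner step (Xiao et al., 2023) | yes | constant CA distance | $\mathcal O(K^3\epsilon^{-4})$ |
| SDMGrad (Xiao et al., 2023) | yes | CA distance $\widetilde{\mathcal O}(\epsilon^2)$ for the expected update | $\widetilde{\mathcal O}(K^4\epsilon^{-12})$ |
| Mini-batch MGDA (Section 3.2) | yes | all losses decrease | $\widetilde{\mathcal O}(K\epsilon^{-4})$ |
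| **MonGrad** (Theorem 1) | no | all losses decrease | $\widetilde{\mathcal O}(\delta^{-1}\epsilon^{-3}+K\epsilon^{-2})$ |
| **MonGrad-CA** (Theorem 2) | yes | all losses decrease, with small relative CA distance | $\widetilde{\mathcal O}(\epsilon^{-4}+K\epsilon^{-2})$ |
| Lower bound, bounded reuse (Theorem 3) | | no loss increases | $\Omega(K\epsilon^{-4})$ |
| Lower bound, any method (Theorem 3) | | no loss increases | $\Omega(K\epsilon^{-2})$ |

*Table 1: Samples needed to make the Pareto stationarity measure at most $\epsilon$. We use the unsquared norm, so the accuracy parameter of Xiao et al. is our $\epsilon^2$. The first two rows assume bounded noise variance. The others assume Lipschitz sample losses.*

### 1.1 Our Contributions

**Additive sample complexity.** MonGrad improves every population loss at every iteration. Each additional task costs only $\widetilde{\mathcal O}(\epsilon^{-2})$ samples for the whole run, which is the cost of estimating its gradient once. With smooth objectives, up to $\epsilon^{-2}$ tasks can therefore be trained without conflict for the sample cost of SGD on one task, up to logarithms. The number of backward passes does not depend on $K$.

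**Nonsmooth, direction-oriented and worst-task problems.** The basic result needs neither smoothness nor convexity. With smoothness, the realized update tracks the MGDA direction, or the direction-oriented one of Xiao et al. The same method gives an additive bound for nonconvex worst-task training.

**Data reuse is necessary.** Even in dimension two, a conflict-free run requires $\Omega(K\epsilon^{-4})$ evaluations of sample losses or gradients. Hence no single-pass method can match our bound.

**An optimal reusable holdout.** We close the gap between $\sqrt k/\alpha$ and $\sqrt k/\alpha^2$ in the sample complexity of adaptive statistical queries. Our additive bounds depend on this improvement.

## 2 Related Works

**Gradient-based MOO.** Stochastic versions of MGDA include SMG (Liu and Vicente, 2021), MoCo (Fernando et al., 2023), MoDo (Chen et al., 2023) and SDMGrad. Zhang et al. (2025) and Huang and Chen (2026) study conflict avoidance at each iterate. Chen et al. (2023) also analyze population risk and describe a trade-off between generalization and conflict avoidance for their method. Gebken and Peitz (2021) give a deterministic descent method for locally Lipschitz MOO based on Goldstein subdifferentials.

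**Single-task rates and collaborative learning.** The optimal gradient-oracle complexity for one task is of order $\epsilon^{-4}$ in the smooth bounded-variance case (Ghadimi and Lan, 2013; Arjevani et al., 2023). In the nonsmooth case it is of order $\delta^{-1}\epsilon^{-3}$ (Cutkosky et al., 2023; Kornowski, 2026). Bounds that are additive in the number of distributions are known for collaborative PAC learning (Blum et al., 2017) and convex worst-group learning (Haghtalab et al., 2022).

Our direction search combines the descend-or-sample idea of Zhang et al. (2020) and Davis et al. (2022) with a perceptron-type game, as in Clarkson et al. (2012).

**Adaptive data analysis.** Dwork et al. (2015) introduced the reusable holdout, and Bassily et al. (2016) obtained the bound $\widetilde{\mathcal O}(\sqrt k/\alpha^2)$. Over large domains, fingerprinting gives the lower bound $\Omega(\sqrt k/\alpha)$ (Steinke and Ullman, 2015; see Bassily et al., 2016). Lyu and Talwar (2024) prove stronger lower bounds for mechanisms that must also be accurate on their own sample. Ours has no such requirement.

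We borrow four ideas:

- updating only on detected mistakes (Hardt and Rothblum, 2010);
- charging privacy only to tests that fire (Cohen and Lyu, 2023);
- measuring stability in KL divergence (Feldman and Steinke, 2018);
- the variational form of an $f$-divergence (Nguyen et al., 2010).

The new ingredient is a chain of reweighted samples that correct one another, analyzed through a geometrically weighted potential.

## 3 Preliminaries

### 3.1 Pareto Stationarity and the CA Direction

For differentiable objectives write $g_i(\theta)=\nabla L_i(\theta)$. The CA direction $d^*(\theta)$ is the point of least norm in $\operatorname{conv}\{g_1(\theta),\dots,g_K(\theta)\}$. The Pareto stationarity measure is $\Gamma(\theta)=\|d^*(\theta)\|$.

For Lipschitz objectives, the Goldstein subdifferential $\partial_\delta L_i(\theta)$ is the convex hull of the Clarke subgradients at all points within distance $\delta$ of $\theta$. We set

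$$\Gamma_\delta(\theta)=\min\Big\{\|g\|:\ g\in\operatorname{conv}\bigcup_{i}\partial_\delta L_i(\theta)\Big\}.$$

If all gradients are $H$-Lipschitz, then $\Gamma_\delta\le\Gamma\le\Gamma_\delta+H\delta$.

### 3.2 Stochastic MGDA and the Cost of Checking

Suppose that $\Gamma(\theta)\ge\epsilon$ and that every $g_i(\theta)$ is estimated to within $\epsilon/4$. The least-norm combination of the estimates is then a common descent direction. With bounded gradients this takes $\widetilde{\mathcal O}(K\epsilon^{-2})$ samples for each of $\mathcal O(\epsilon^{-2})$ iterations.

Most of these samples are spent on checking that no task objects to the direction. If an objecting task could be identified for free, $\widetilde{\mathcal O}(\epsilon^{-2})$ stochastic gradients per iteration would suffice. It is natural to do the checks on a stored holdout for each task. However, every objection reveals information about that holdout, and later iterates may overfit it.

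## 4 Our Method

We first describe the holdout, which we call a monitor, and then the optimization method built on it.

### 4.1 A Self-correcting Monitor

A monitor for a distribution $P$ receives queries $(q,\tau)$, where $q$ is a function with values in $[-1,1]$ and $\tau\in\mathbb R$. It should reply PASS when $Pq:=\mathbb E_{\xi\sim P}[q(\xi)]$ is clearly above $\tau$, and ALARM when $Pq$ is clearly below $\tau$.

Its inputs are a tolerance $\alpha\in(0,1/2]$, a failure probability $p\in(0,1/2]$, a bound $Q$ on the number of queries, and an integer epoch length $c\ge1$. For a large universal constant $C_0$, put

$$\Lambda=\Big\lceil C_0\log\frac{Q+c}{\alpha p}\Big\rceil,\qquad \beta=\frac{\alpha}{3\Lambda},\qquad n=\Big\lceil\frac{64\Lambda}{\beta^2}+\frac{32\Lambda^2\sqrt c}{\beta}\Big\rceil.\tag{2}$$

The monitor holds samples $S_1,\dots,S_\Lambda$ of size $n$ and correction functions $h_1,\dots,h_\Lambda$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=1+\max\{-1,\min\{t,1\}\}$. Level $j$ estimates $Pq$ by the reweighted mean

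$$e_j(q)=\frac1n\sum_{\xi\in S_j}\varphi'(h_j(\xi))\,q(\xi).$$

Only the values of $h_j$ on $S_j$ need to be stored. We write $\mathrm{Test}(v)$ for an independent coin that *fires* with probability $1/(1+e^{-2\Lambda v/\beta})$.

> **Algorithm 1: Monitor**
>
> At the start of an epoch, draw fresh samples $S_1,\dots,S_\Lambda$ and set every $h_j=0$.
>
> On a query $(q,\tau)$:
> 1. For $j=1,\dots,\Lambda-1$ and $s=\pm1$, run $\mathrm{Test}\big(s(e_{j+1}(q)-e_j(q))-2\beta\big)$. At the first firing, set $h_j\leftarrow h_j+\beta sq$ and $h_{j+1}\leftarrow h_{j+1}-\beta sq/2$, and restart step 1.
> 2. Once a full sweep has no firing, run $\mathrm{Test}(\tau-e_1(q))$. Reply ALARM if it fires and PASS otherwise.
>
> When $c$ tests of either kind have fired in the current epoch, start a new epoch. An unanswered query then restarts at step 1.

The replies come from level 1, so its unweighted mean may become biased by much more than $\alpha$. Level 2 detects the bias and corrects it. This exposes level 2, but to a smaller degree. The exposure decays geometrically, and with high probability the last level is never touched.

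### 4.2 Direction Search with One Objective per Round

Let $G$ be the Lipschitz constant of the losses. Fix a radius $\delta$, a tolerance $a\le G/2$, and a bound $R$ on the number of calls to the search. Set $\alpha=a/G$ and $N=\lceil64\alpha^{-2}\log(2R/p)\rceil$.

Each task has one monitor, shared by all calls. Its parameters are the tolerance $\alpha$, the failure probability $p/(2K)$, $Q=RN$ and $c=\lceil\alpha^{-2}\rceil$.

> **Algorithm 2: Search$(\theta,\gamma)$**
>
> Set $v_1=0$. For $k=1,\dots,N$:
> 1. Set $u_k=(1-\alpha/2)v_k+(\alpha/2)\omega_k$, where $\omega_k$ is uniform in the unit ball.
> 2. Until one of them replies ALARM, send each monitor $i$ the query
> $$q(\xi)=\frac{L_i(\theta;\xi)-L_i(\theta-\delta u_k;\xi)}{G\delta},\qquad \tau=\frac\gamma G.$$
> 3. If all monitors reply PASS, return $u_k$.
> 4. Otherwise let $i_k$ be the task that raised the alarm. Draw a fresh $\xi_k\sim P_{i_k}$ and a uniform $s_k\in[0,1]$, and compute $\hat g_k=\nabla L_{i_k}(\theta-s_k\delta u_k;\xi_k)$.
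> 5. Let $v_{k+1}$ be the projection of $v_k+\hat g_k/(G\sqrt N)$ onto the unit ball.
>
> After $N$ rounds, return FAIL.

The perturbation in step 1 ensures that the gradient in step 4 exists almost surely.

### 4.3 MonGrad and MonGrad-CA

**MonGrad** takes $a=\epsilon/8$ and repeatedly calls Search$(\theta_t,\epsilon/2)$. If the call returns $u$, it sets $\theta_{t+1}=\theta_t-\delta u$. If the call fails, it outputs $\theta_t$.

**MonGrad-CA** is for $H$-smooth objectives and a relative accuracy $\eta\in(0,1]$. It takes $a=\eta^2\epsilon/50$ and $\delta=a/H$, and at each iterate it proceeds as follows.

1. Start from $[\gamma_-,\gamma_+]=[0,G]$ and $u=0$.
2. While $\gamma_+-\gamma_->a$, call Search with $\gamma$ equal to the midpoint. If the call succeeds, store the returned $u$ and set $\gamma_-=\gamma$. Otherwise set $\gamma_+=\gamma$.
3. If $\gamma_-\le\epsilon/2$, output $\theta_t$. Otherwise set $d_t=\gamma_-u$ and $\theta_{t+1}=\theta_t-d_t/(2H)$.

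Both methods stop after at most $R$ calls to Search. The value of $R$ is given in the proofs.

## 5 Main Results

### 5.1 Definitions and Assumptions

**Assumption 1.** Every $L_i(\cdot;\xi)$ is $G$-Lipschitz, and $L_i(\theta_0)-\inf L_i\le\Delta$ for every $i$.

**Assumption 2** (used only where stated). Every population gradient $g_i$ is $H$-Lipschitz.

We take $\epsilon\le G$ throughout. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $1/p$ and in the displayed parameters. It hides no dependence on the dimension $m$.

**Definition 1.** A monitor's reply is *correct* if it is PASS and $Pq\ge\tau-\alpha$, or if it is ALARM and $Pq\le\tau+\alpha$. Queries are *adaptive* if they depend only on $P$, on earlier replies, and on randomness independent of the monitor's samples and coins.

**Definition 2.** A sequence $\theta_0,\theta_1,\dots$ is *$\delta$-conflict-free* if consecutive points are at most $\delta$ apart and no $L_i$ increases from one point to the next.

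A continuous path along which all losses are nonincreasing can be subdivided into such a sequence for every $\delta$.

### 5.2 Convergence Analysis with Nonconvex Objectives

We begin with the guarantee for the monitor.

**Proposition 1.** *For any sequence of at most $Q$ adaptive queries, all replies of Algorithm 1 are correct with probability at least $1-p$. Each epoch uses $\mathcal O(\Lambda^4(\alpha^{-2}+\sqrt c/\alpha))$ samples. If $A$ is the total number of alarms, the expected number of epochs is at most $2+2\,\mathbb E[A]/c$.*

With $c=\lceil\alpha^{-2}\rceil$, a monitor costs $\widetilde{\mathcal O}(\alpha^{-2})$ samples to set up. After that it costs only polylogarithmically many samples per alarm.

**Corollary 1 (Adaptive statistical queries).** *A sample of size $\widetilde{\mathcal O}(\alpha^{-2}+\sqrt k/\alpha)$ suffices to estimate the means of $k$ adaptively chosen $[-1,1]$-valued functions, all to within $2\alpha$, with probability at least $1-2p$.*

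The first term is needed even for one query. The second matches the lower bound recalled in Section 2.

**Theorem 1 (MonGrad).** *Suppose Assumption 1 holds. With probability at least $1-p$, every update of MonGrad satisfies*

$$L_i(\theta_{t+1})\le L_i(\theta_t)-\tfrac38\delta\epsilon\qquad\text{for all }i\in[K],$$

*and the output $\hat\theta$ satisfies $\Gamma_\delta(\hat\theta)\le\epsilon$. The expected total number of samples is*

$$\widetilde{\mathcal O}\Big(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{KG^2}{\epsilon^2}\Big).$$

*The number of gradient evaluations is $\widetilde{\mathcal O}\big((1+\Delta/(\delta\epsilon))G^2/\epsilon^2\big)$, independently of $K$.*

With smoothness, we can also follow the direction that MGDA would take if it knew the population gradients.

**Theorem 2 (MonGrad-CA).** *Suppose Assumptions 1 and 2 hold. With probability at least $1-p$, every update of MonGrad-CA satisfies*

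$$\|d_t-d^*(\theta_t)\|\le\eta\,\|d^*(\theta_t)\|,$$

*all $K$ losses decrease along the entire segment $[\theta_t,\theta_{t+1}]$, and the output satisfies $\Gamma(\hat\theta)\le\epsilon$. The expected total number of samples is*

$$\widetilde{\mathcal O}\Big(\eta^{-4}\Big(\frac{H\Delta G^2}{\epsilon^4}+\frac{KG^2}{\epsilon^2}\Big)\Big).$$

This is a relative bound on the realized update. The CA distance of Xiao et al. is an absolute bound on the expected update, and neither notion implies the other.

**Corollary 2 (Direction-oriented updates).** *Suppose Assumptions 1 and 2 hold. Let $L_0$ be a convex combination of the objectives, with gradient $g_0$, and let $\lambda\ge0$. Let $d^*_\lambda$ be the least-norm point of $\operatorname{conv}\{g_i+\lambda g_0\}$. At the cost given in Theorem 2, one can follow $d_\lambda^*/(1+\lambda)$ to relative error $\eta$, decrease every $L_i+\lambda L_0$ at every step, and reach $\Gamma\le\epsilon$.*

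**Corollary 3 (Worst-task training).** *Suppose Assumptions 1 and 2 hold with $G$ and $H$ constant, and the losses take values in $[0,1]$. With $\widetilde{\mathcal O}(\epsilon^{-4}+K\epsilon^{-2})$ samples in expectation, one can find, with probability at least $1-p$, a point $\theta$ such that*

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\big\{g_i(\theta):L_i(\theta)\ge\max_jL_j(\theta)-\epsilon\big\}\Big)\le\epsilon .$$

### 5.3 Lower Bounds with and without Data Reuse

An *evaluation* returns the value and gradient of one sample loss at one point.

**Theorem 3.** *There are universal constants $c_1,C_1>0$ with the following property. Let $K\ge2$, $\epsilon\le c_1G$ and $\delta\epsilon\le c_1\Delta$. Consider the instances in $\mathbb R^2$ that satisfy Assumptions 1 and 2 with $H=C_1\epsilon/\delta$. Suppose that on each of them, with probability at least $0.9$, an algorithm outputs a $\delta$-conflict-free sequence from $\theta_0$ to a point with $\Gamma_\delta\le\epsilon$.*

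1. *If the algorithm accesses its samples through evaluations, then on some instance it makes at least $c_1K\Delta G^2/(\delta\epsilon^3)$ evaluations in expectation.*
2. *However it accesses its samples, on some instance it draws at least $c_1KG^2/\epsilon^2$ of them in expectation.*

In terms of $H$, the first bound is $\Omega(KH\Delta G^2\epsilon^{-4})$. It is also a sample lower bound for every method that evaluates each sample $\mathcal O(1)$ times. For $K\approx\epsilon^{-2}$, such methods need order $\epsilon^{-6}$ samples, whereas MonGrad-CA needs $\widetilde{\mathcal O}(\epsilon^{-4})$.

By the second bound, Theorem 1 is optimal up to logarithms among all algorithms once $K\ge\Delta/(\delta\epsilon)$. The same holds for Theorem 2, with $\eta$ fixed, once $K\ge H\Delta/\epsilon^2$. For smaller $K$, both bounds equal the standard single-task rate up to logarithms.

## 6 Conclusion

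Protecting every task at every step has a multiplicative sample cost for single-pass methods and an additive one when data can be reused. The gain comes from repairing a holdout by reweighting instead of replacing it.

Our results are theoretical and have three limits. The saving is in samples and backward passes, while the monitors make a large, though polynomial, number of forward passes. The analysis uses Lipschitz sample losses and does not cover noise that only has bounded variance. Finally, we do not prove here that the single-task term is necessary under unlimited reuse.

# Supplementary Materials

## A Notations for Technical Proofs

Until Section B.1 we study a single epoch of Algorithm 1. We condition on all earlier epochs and on the external randomness used to choose the queries.

The *transcript* $\pi$ is the list of all test outcomes in the epoch. The outcomes so far determine the current query, the functions $h_j$, and the next test to be run. Given those outcomes, the samples affect only the probability that this test fires.

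Call the tests of step 2 *link $0$*. Call the tests that compare levels $j$ and $j+1$ *link $j$*. Let $k_j$ be the number of firings on link $j$ in the epoch, with $k_\Lambda=0$, and put

$$U=\sum_{j=1}^{\Lambda-1}2^jk_j .$$

Every sweep ends in a firing or a reply, so an epoch has at most $M=2\Lambda(Q+c)$ tests. A test *errs* if it fires when $v\le-\beta$, or does not fire when $v\ge\beta$. Each test errs with conditional probability at most $e^{-2\Lambda}\le4^{-\Lambda}$. Hence the number $E$ of errors satisfies $\mathbb E[E]\le M4^{-\Lambda}$.

Since $0\le\varphi'\le2$, replacing one point of $S_j$ changes $e_j(q)$ by at most $4/n$. This affects only links $j-1$ and $j$. It changes the log-odds of their tests by at most $\kappa:=8\Lambda/(n\beta)$. By (2),

$$\kappa\le\beta/8,\qquad 2\Lambda\kappa\sqrt c\le1/2.\tag{3}$$

Finally, we measure the overfitting of level $j$ by

$$X_j=Ph_j-\frac1n\sum_{\xi\in S_j}\varphi(h_j(\xi)).$$

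## B Detailed Proofs for the Monitor

The first lemma bounds the effect of one sample point on the transcript. Only the tests that fire contribute to the bound.

**Lemma 1.** *Let $\mu$ and $\mu'$ be the laws of $\pi$ for two fixed collections of samples that differ in one point of $S_j$. Let $\rho=\mu'(\pi)/\mu(\pi)$. Then*

$$\mathbb E_\mu[-\log\rho]\le\kappa^2\,\mathbb E_\mu[k_{j-1}+k_j],\qquad \mathbb E_\mu[\rho\,\mathbf 1\{\rho>2\}]\le4^{1-\Lambda}.$$

*Proof.* Consider one test on link $j-1$ or $j$, given the earlier outcomes. Let $r$ be its firing probability under $\mu$. Let $x$ be the change in its log-odds, so that $|x|\le\kappa$. The likelihood ratio of its outcome $o\in\{0,1\}$ is

$$\rho_o=\frac{e^{ox}}{1+r(e^x-1)}.$$

Therefore

$$\mathbb E[-\log\rho_o]=\log(1+r(e^x-1))-rx\le r(e^x-1-x)\le r\kappa^2 .$$

Tests on other links have likelihood ratio one. Summing over all tests proves the first claim.

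For the second claim, put $\nu=2\Lambda$. By (3), $|\nu x|\le1/2$, and so $e^{\nu x-\nu^2\kappa^2}\le1+\nu x$. Bernoulli's inequality gives $(1+r(e^x-1))^\nu\ge1+\nu rx$. Hence

$$\mathbb E\big[\rho_o^\nu e^{-\nu^2\kappa^2o}\big]=\frac{1+r(e^{\nu x-\nu^2\kappa^2}-1)}{(1+r(e^x-1))^\nu}\le1.$$

The product of these factors over successive tests is a supermartingale. At most $c$ tests fire, so (3) gives $\mathbb E_\mu[\rho^\nu]\le e^{\nu^2\kappa^2c}\le2$. The claim follows from $\rho\mathbf 1\{\rho>2\}\le2^{1-\nu}\rho^\nu$. ∎

**Lemma 2.** *At the end of the epoch,*

$$\mathbb E[X_j]\le2\kappa^2\,\mathbb E[k_{j-1}+k_j]+c\beta\,4^{1-\Lambda}.$$

*Proof.* Let $\xi_1$ be the first point of $S_j$, and let $\xi'\sim P$ be independent of everything else. Let $\rho$ be the likelihood ratio for replacing $\xi_1$ by $\xi'$.

The function $h_j$ is determined by $\pi$, and $\xi_1$ and $\xi'$ are exchangeable. Thus

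$$\mathbb E[Ph_j]=\mathbb E[h_j(\xi')]=\mathbb E[\rho\,h_j(\xi_1)].$$

The algorithm treats the points of $S_j$ symmetrically, so

$$\mathbb E[X_j]=\mathbb E[\rho t-\varphi(t)],\qquad t=h_j(\xi_1).$$

The function $\varphi(t)-t$ is the Huber function, whose convex conjugate is $y^2/2$ for $|y|\le1$. For $0<\rho\le2$ this gives

$$\rho t-\varphi(t)\le\tfrac12(\rho-1)^2\le2(\rho-1-\log\rho).$$

For $\rho>2$ we use $\rho t-\varphi(t)\le\rho|t|\le\rho c\beta$. The expression $\rho-1-\log\rho$ is always nonnegative, and $\mathbb E[\rho]=1$. Lemma 1 now gives the result. ∎

The next lemma shows that the firings decay geometrically along the chain. Its proof does not assume that any level is accurate.

**Lemma 3.** $\mathbb E[U]\le\mathbb E[k_0]+1/2$.

*Proof.* Let $W=\sum_{j=1}^\Lambda2^jX_j$, which is zero at the start of the epoch. Consider a firing on link $j\ge1$, and put $D=s(e_{j+1}(q)-e_j(q))$. Since $\varphi'$ is $1$-Lipschitz, the update changes

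- $X_j$ by at least $\beta s(Pq-e_j(q))-\beta^2/2$, and
- $X_{j+1}$ by at least $-\frac\beta2s(Pq-e_{j+1}(q))-\beta^2/8$.

The unknown mean $Pq$ cancels in the weighted sum, so $W$ changes by at least $2^j(\beta D-3\beta^2/4)$.

If the test did not err, then $D>\beta$ and the change is at least $2^j\beta^2/4$. If it erred, then $D\ge-4$ and the change is at least $2^j(\beta^2/4-5\beta)$. At the end of the epoch, therefore,

$$W\ge\frac{\beta^2}4U-5\beta\,2^\Lambda E .$$

On the other hand, $\sum_{j=1}^\Lambda2^j(k_{j-1}+k_j)=2k_0+3U$. Lemma 2 and (3) give

$$\mathbb E[W]\le\frac{\beta^2}{32}\,\mathbb E[2k_0+3U]+8c\beta\,2^{-\Lambda}.$$

Combining the two bounds,

$$5\,\mathbb E[U]\le2\,\mathbb E[k_0]+\frac{32}{\beta}(5M+8c)2^{-\Lambda}.$$

The last term is at most $1$ when $C_0$ is large enough. ∎

### B.1 Proof of Proposition 1

An epoch uses $\Lambda n$ samples, which has the stated order.

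**Number of epochs.** Call an epoch *complete* if it has $c$ firings. The number of firings is at most $k_0+U/2$. Conditionally on the start of the epoch, Lemma 3 gives

$$c\,\mathbb P(\text{complete})\le\tfrac32\mathbb E[k_0]+\tfrac14.\tag{4}$$

Let $Z_J$ be the number of complete epochs among the first $J$. At most $Z_J+1$ of those $J$ epochs are started. Summing (4) over them gives

$$c\,\mathbb E[Z_J]\le\tfrac32\mathbb E[A]+\tfrac14(\mathbb E[Z_J]+1).$$

Thus $\mathbb E[Z_J]\le2\mathbb E[A]/c+1/3$. Letting $J\to\infty$ proves the bound on the number of epochs.

**Correctness.** Fix an epoch. By Lemma 3, link $\Lambda-1$ fires with probability at most $2^{1-\Lambda}(c+1)$.

Couple the run with one in which this link is never allowed to fire. The two runs agree until the link fires in the original run. In the modified run, $h_\Lambda=0$ and the queries are independent of $S_\Lambda$. By Hoeffding's inequality, all of its queries satisfy $|e_\Lambda(q)-Pq|\le\beta$, except with probability $2Qe^{-n\beta^2/2}\le2Qe^{-32\Lambda}$.

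Suppose that none of these failures occurs and that no test errs. After a sweep without a firing, $|e_{j+1}(q)-e_j(q)|\le3\beta$ for every $j$. Hence

$$|e_1(q)-Pq|\le3\beta(\Lambda-1)+\beta\le\alpha-\beta .$$

The reply in step 2 is then correct.

The expected number of epochs is at most $2+2Q$. So the total failure probability is at most

$$(2+2Q)\big(2^{1-\Lambda}(c+1)+2Qe^{-32\Lambda}+M4^{-\Lambda}\big),$$

which is at most $p$ for large $C_0$. ∎

### B.2 Proof of Corollary 1

For each function $q$, query the thresholds $\tau=-1,-1+\alpha,\dots$ in order. Report the first $\tau$ that causes an alarm or exceeds $1$. If the replies are correct, then $|\tau-Pq|\le2\alpha$.

This uses $Q=\mathcal O(k/\alpha)$ queries and causes at most $k$ alarms. Take $c=4k$. By (4), each epoch is complete with conditional probability at most $1/2$. Therefore $\lceil\log_2(1/p)\rceil$ epochs suffice, except with probability $p$. ∎

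## C Detailed Proofs for Convergence Analysis

For the current point $\theta$, write $D_i(u)=(L_i(\theta)-L_i(\theta-\delta u))/\delta$.

**Lemma 4.** *Suppose Assumption 1 holds and Search is called adaptively at most $R$ times. With probability at least $1-p$, every call satisfies the following.*

- *If it returns $u$, then $\|u\|\le1$ and $D_i(u)\ge\gamma-a$ for all $i$.*
- *If it fails, then $\Gamma_\delta(\theta)\le\gamma+3a$.*

*The calls use at most $RN$ gradients and $\widetilde{\mathcal O}((K+R)G^2/a^2)$ samples in expectation. Each call may also be restricted to an adaptively chosen subset of the tasks, in which case both conclusions refer to that subset.*

*Proof.* **Cost.** The queries take values in $[-1,1]$. They are adaptive in the sense of Definition 1, because the other monitors and the fresh samples use independent randomness.

Each round causes at most one alarm, so the alarm counts $A_i$ of the monitors sum to at most $RN$. With $c=\lceil\alpha^{-2}\rceil$, Proposition 1 bounds the expected cost of monitor $i$ by $\widetilde{\mathcal O}(\alpha^{-2}+\mathbb E[A_i])$. Summing over $i$ and adding the at most $RN$ fresh samples gives the stated cost.

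**Successful calls.** With probability at least $1-p/2$, all replies of all monitors are correct. The query sent to monitor $i$ has mean $D_i(u_k)/G$. This proves the first conclusion. It also shows that $D_{i_k}(u_k)\le\gamma+a$ at every alarm.

**Failed calls.** By Rademacher's and Fubini's theorems, for almost every point $\theta'$, the loss $L_i(\cdot;\xi)$ is differentiable at $\theta'$ for almost every $\xi$. At such a point, $\nabla L_i=\mathbb E\nabla L_i(\cdot;\xi)$ by dominated convergence.

Given the past, $u_k$ has a density. So almost surely $\theta-s\delta u_k$ is such a point for all $i$ and almost all $s$. Conditionally on everything before step 4, the mean of $\hat g_k$ is therefore

$$\bar g_k=\int_0^1\nabla L_{i_k}(\theta-s\delta u_k)\,ds\in\partial_\delta L_{i_k}(\theta),$$

and $\langle\bar g_k,u_k\rangle=D_{i_k}(u_k)$.

We may assume $\Gamma_\delta(\theta)>0$. Let $v^*$ be the unit vector along the least-norm point that defines $\Gamma_\delta(\theta)$. Then $\langle\bar g_k,v^*\rangle\ge\Gamma_\delta(\theta)$ for every $k$.

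Projection is nonexpansive, so

$$\|v_{k+1}-v^*\|^2\le\|v_k-v^*\|^2-\frac{2\langle\hat g_k,v^*-v_k\rangle}{G\sqrt N}+\frac1N.$$

Summing over $k$ and using $\|u_k-v_k\|\le\alpha$ gives

$$\sum_{k=1}^N\langle\hat g_k,v^*-u_k\rangle\le G\sqrt N+Na.$$

The variables $\langle\bar g_k-\hat g_k,v^*-u_k\rangle$, set to zero once the call returns, are martingale differences bounded by $4G$. By Azuma's inequality, their sum is at most $4G\sqrt{2N\log(2R/p)}$, except with probability $p/(2R)$. In a failed call we obtain

$$\Gamma_\delta(\theta)-\gamma-a\le\frac1N\sum_{k=1}^N\langle\bar g_k,v^*-u_k\rangle\le a+\frac{G\big(1+4\sqrt{2\log(2R/p)}\big)}{\sqrt N}\le2a .$$

A union bound over the calls completes the proof. ∎

### C.1 Proof of Theorem 1

Take $R=\lceil8\Delta/(3\delta\epsilon)\rceil+1$ and work on the event of Lemma 4. Each successful call decreases every loss by at least $\delta(\epsilon/2-\epsilon/8)=3\delta\epsilon/8$. So fewer than $R$ calls can succeed. At the first failure, $\Gamma_\delta\le\epsilon/2+3\epsilon/8<\epsilon$. The cost follows from Lemma 4. ∎

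### C.2 Proof of Theorem 2

Take $R=(\lceil20H\Delta/\epsilon^2\rceil+1)\lceil\log_2(G/a)\rceil$ and work on the event of Lemma 4.

Since $H\delta=a$, smoothness gives $|D_i(u)-\langle g_i,u\rangle|\le a$ and $\Gamma\le\Gamma_\delta+a$. Write $\gamma=\gamma_-$ at the end of the bisection. Then

$$\gamma-2a\le\min_i\langle g_i,u\rangle\le\langle d^*,u\rangle\le\Gamma\le\gamma_++4a\le\gamma+5a.\tag{5}$$

These inequalities also hold if an endpoint has kept its initial value.

If $\gamma\le\epsilon/2$, then (5) gives $\Gamma\le\epsilon$. Otherwise $a\le\eta^2\gamma/25$ and $\Gamma\ge0.92\gamma$. By (5),

$$\|\gamma u-d^*\|^2\le\gamma^2-2\gamma(\gamma-2a)+(\gamma+5a)^2=14a\gamma+25a^2\le0.6\,\eta^2\gamma^2\le\eta^2\Gamma^2 .$$

Moreover, for every $i$ and every $s\in[0,1]$,

$$\Big\langle g_i\Big(\theta_t-\frac{s\,d_t}{2H}\Big),d_t\Big\rangle\ge\gamma(\gamma-2a)-\frac{\gamma^2}2\ge0.4\gamma^2.$$

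So each loss decreases along the whole segment, by at least $0.2\gamma^2/H\ge\epsilon^2/(20H)$ in total. There are at most $20H\Delta/\epsilon^2$ updates, and $R$ calls suffice. Lemma 4 gives the cost. ∎

### C.3 Proof of Corollary 2

Apply Theorem 2 to the objectives $(L_i+\lambda L_0)/(1+\lambda)$. Each is a convex combination of the original objectives. It can be sampled by drawing a task index and then one sample of that task, and it satisfies Assumptions 1 and 2.

The CA direction of the new objectives is $d^*_\lambda/(1+\lambda)$. This vector lies in $\operatorname{conv}\{g_i\}$, so its norm is at least the original measure $\Gamma$. ∎

### C.4 Proof of Corollary 3

Put $\delta=\epsilon/(8\max\{G,H\})\le1/8$, $a=\epsilon/8$ and $R=\lceil8/(3\delta\epsilon)\rceil+1=\mathcal O(\epsilon^{-2})$.

At each iterate, estimate every $L_i(\theta_t)$ to within $\epsilon/8$. For this, give each task a separate copy of the mechanism in Corollary 1 with $k=R$. The copies use $\widetilde{\mathcal O}(K(\epsilon^{-2}+\sqrt R/\epsilon))=\widetilde{\mathcal O}(K\epsilon^{-2})$ samples in total. Split the failure probability between these copies and Lemma 4.

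Let $I$ be the set of tasks whose estimates are within $\epsilon/2$ of the largest estimate. Tasks in $I$ have loss at least $\max_jL_j-3\epsilon/4$. Tasks outside $I$ have loss at most $\max_jL_j-\epsilon/4$. Call Search$(\theta_t,\epsilon/2)$ on $I$.

If the call returns $u$, move to $\theta_t-\delta u$. Losses in $I$ fall by at least $3\delta\epsilon/8$, and the others rise by at most $G\delta\le\epsilon/8$. So the maximum loss falls by at least $3\delta\epsilon/8$. Since the losses lie in $[0,1]$, one of the first $R$ calls fails.

At that point, $\operatorname{conv}\{g_i:i\in I\}$ contains a vector of norm at most $7\epsilon/8+H\delta\le\epsilon$. By Lemma 4, the searches use $\widetilde{\mathcal O}((K+R)\epsilon^{-2})$ samples in expectation. ∎

## D Proof of Theorem 3

The hard instance is a corridor with $T$ stages. At each stage, one hidden task forces the path to a hidden side.

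**Construction.** Let

$$T=\Big\lfloor\frac{\Delta}{1500\,\delta\epsilon}\Big\rfloor,\qquad \mu=\frac{24000\,\epsilon}{G}.$$

For small $c_1$ we have $T\ge1$ and $\mu\le1/2$.

Let $\psi(r)=\int_0^r\max\{0,\min\{s,1\}\}\,ds$. For $t\in[T]$, let $b_t(x)=\sin^2(\pi x)$ on $[t-1,t]$ and $b_t(x)=0$ elsewhere. For $s=\pm1$, define

$$f^0(x,y)=-x+\psi(x-T-1)+250\,[\psi(y-1)+\psi(-y-1)],$$

$$B_{t,s}(x,y)=250\,\big[\psi\big(sy-1+\tfrac32b_t(x)\big)-\psi(sy-1)\big]\ge0 .$$

The function $B_{t,s}$ and its gradient vanish unless $t-1<x<t$.

Draw hidden pairs $(i_t,s_t)\in[K]\times\{\pm1\}$ independently and uniformly. A sample of task $i$ is an array $\xi=(\xi_{t,s})$ of independent signs. The sign $\xi_{t,s}$ has mean $\mu$ if $(i,s)=(i_t,s_t)$, and mean zero otherwise. Set

$$f_i(\cdot;\xi)=f^0+\frac1\mu\sum_{t,s}\xi_{t,s}B_{t,s},\qquad\text{so that}\qquad f_i=f^0+\sum_{t:\,i_t=i}B_{t,s_t}.$$

The instance is $L_i(\theta;\xi)=600\,\delta\epsilon\,f_i(\theta/(100\delta);\xi)$, with $\theta_0=0$.

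We have $\|\nabla f_i(\cdot;\xi)\|\le4000/\mu$, $f_i(0,0)=0$ and $f_i\ge f^0\ge-T-3/2$. The gradient of $f_i$ is Lipschitz with a universal constant. Assumptions 1 and 2 follow. In the coordinates $(x,y)$, a distance of $\delta$ becomes $0.01$.

**Step 1: a stationary point has $x>T$.** Apart from its terms in $x$ alone, each $f_i$ is the sum of an upper wall $250\psi(y-1+w_i^+(x))$ and a lower wall $250\psi(-y-1+w_i^-(x))$. Here $0\le w_i^\pm\le\frac32\sin^2(\pi x)$ and $|(w_i^\pm)'|<5$. Within stage $t$, only walls on side $s_t$ are shifted.

Consider a ball of radius $0.01$ centered at a point with $x\le T$. Suppose that an upper wall and a lower wall, of any tasks, were each positive somewhere in this ball. Their shifts would then sum to more than $1.98$. This is impossible within one stage, where the sum is at most $3/2$. It is also impossible across a stage boundary, where both shifts are below $0.01$.

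Hence, along one of the two directions $(1,\pm5)$, every $f_i$ has derivative at most $-1$ throughout the ball. It follows that $\Gamma_\delta\ge6\epsilon/\sqrt{26}>\epsilon$ at the center.

**Step 2: a conflict-free sequence reveals most signs.** Consider a successful output. For $t\le T+1$, let $p_t$ be its first point with $x\ge t-1$. For $t\le T$, let $m_t$ be its first point with $x\ge t-1/2$. Each of these points overshoots its threshold by at most $0.01$.

Choose any task $j\ne i_t$. Since no loss increases along the sequence,

$$B_{t,s_t}(m_t)=f_{i_t}(m_t)-f_j(m_t)\le f_{i_t}(p_t)-f_j(p_{t+1})\le f^0(p_t)-f^0(p_{t+1})+0.38 .$$

The last step uses $f_j\ge f^0$ and $B_{t,s_t}(p_t)\le375\sin^2(0.01\pi)\le0.38$. Summing over $t$ gives

$$\sum_{t=1}^TB_{t,s_t}(m_t)\le T+\tfrac32+0.38T\le2.9T.$$

Let $y_t$ be the second coordinate of $m_t$. If $s_ty_t\ge0$, then convexity of $\psi$ gives

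$$B_{t,s_t}(m_t)\ge250\,\psi\big(\tfrac32\cos^2(0.01\pi)-1\big)\ge31 .$$

This can happen for at most $T/10$ stages. So the guess $-\operatorname{sign}(y_t)$ equals $s_t$ for at least $0.9T$ stages. Allowing for the failure probability, the expected fraction of correct guesses is at least $0.81$.

**Step 3: each sign is expensive.** An evaluation inside stage $t$ reveals at most the two signs $\xi_{t,\pm1}$ of one sample. An evaluation outside all stages reveals nothing.

Suppose the algorithm makes at most $\bar n$ evaluations in expectation on every instance, and put $n_0=10\bar n/T$. For each $t$, truncate the algorithm so that it stops without a guess when it would exceed $n_0$ evaluations in stage $t$. By Markov's inequality, truncation has probability at most $0.1$ on average over $t$.

Compare the truncated run with a null run in which all signs of stage $t$ are unbiased. In the null run, the guess is independent of $s_t$, so it is correct with probability at most $1/2$.

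Let $n_{t,i}$ be the expected number of stage-$t$ evaluations of task $i$ in the null run, so that $\sum_in_{t,i}\le n_0$. The KL divergence of an unbiased sign from a sign with mean $\mu$ is $-\frac12\log(1-\mu^2)\le\mu^2$. By the chain rule, the divergence of the null run from the run with $(i_t,s_t)=(i,s)$ is at most $\mu^2n_{t,i}$. Pinsker's and Jensen's inequalities then give

$$0.81\le0.1+\frac12+\sqrt{\frac{\mu^2n_0}{2K}} .$$

Hence $\bar n\ge KT/(125\mu^2)$, which proves part 1.

For part 2, use the same construction with $T=1$. A whole sample then consists of just two signs. Step 3 applies with draws in place of evaluations, and shows that at least $K/(125\mu^2)$ samples are needed in expectation. ∎
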